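# Exact Learning of Measure-Many Quantum Finite Automata without Phases Needs Superexponentially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qiu showed that a measure-many one-way quantum finite automaton (MM-1QFA) with $n$ states over $k$ letters can be learned with $O(kn)$ queries to an oracle returning all amplitudes, and asked how far this oracle can be weakened. We remove only the phases, so that the oracle returns the exact probability of every basis state. For probabilistic automata such an oracle permits polynomial-time learning. For MM-1QFA, with no other queries allowed, we prove the following. (1) For every $k\ge2$, exact learning needs $k^{n^{2-o(1)}}$ queries, and $k^{n^2}$ queries suffice for $n\ge10$. (2) If $k\ge n^{1+\delta}$ for a fixed $\delta>0$, the complexity is $k^{\Theta(n^2)}$, even when an additive error $2/n$ in the acceptance probabilities is allowed. (3) For every $k\ge2$, $k^{\Omega(n)}$ queries are needed even for bounded-error automata and any additive error below $1/4$. The lower bounds are unconditional and allow randomized learners and arbitrary hypotheses. The main construction is a quantum combination lock with $n$ states and a password of nearly $n^2$ secret letters.

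## 1. Introduction

In *model learning*, an unknown automaton is reconstructed from the answers to queries. Angluin [3] learned deterministic finite automata (DFA) in polynomial time from membership and equivalence queries. With membership queries alone the obstacle is the *combination lock* of Moore [12], an automaton that gives no useful response until a password has been entered (see also [2]). A lock with $n$ states over $k$ letters forces $k^{\Omega(n)}$ queries, and the testing methods of Vasilevskii [17] and Chow [7] show that an exponent linear in $n$ is the right one.

This obstacle disappears when the learner can see the states. Tzeng [16] proved that probabilistic finite automata (PFA) are learnable in polynomial time via the **SD** oracle, which returns the *state distribution* reached on a given string.

Qiu [14] initiated the study of learning quantum finite automata with queries. His algorithms use the **AD** oracle, which returns the *amplitude distribution*, that is, the whole state vector. They learn the measure-once automata of Moore and Crutchfield [13] and the MM-1QFA of Kondacs and Watrous [10] with $O(kn)$ queries. He asked whether a weaker oracle suffices, and how such oracles could be realized physically.

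Tzeng's oracle has a second quantum analogue, which returns the squared moduli of the amplitudes. We again call it **SD**. It gives, with infinite precision, the statistics obtained by stopping the automaton and measuring which state it is in. We show that the phases make the difference between linear and superexponential query complexity.

| Oracle | Task for MM-1QFA | Queries |
|---|---|---|
| **AD** | exact learning | $O(kn)$ [14] |
| **SD** | exact learning, $k\ge2$, $n\ge10$ | at most $k^{n^2}$ (Theorem 1) |
| **SD** | bounded-error targets, accuracy below $1/4$, $k\ge2$ | $k^{\Omega(n)}$ (Theorem 2) |
| **SD** | accuracy $2/n$, $k\ge n^{1+\delta}$ | $k^{\Theta(n^2)}$ (Theorem 3) |
| **SD** | exact learning, $k\ge2$ | at least $k^{n^2/2^{O(\sqrt{\log n})}}$ (Theorem 4) |

Theorem 4 is the main result. A classical lock is a special MM-1QFA, so a bound $k^{\Omega(n)}$ is immediate for oracles that show only the accepting states. However, **SD** opens such a lock one letter at a time. We know of no earlier superpolynomial query lower bound for **SD**, and of no earlier bound $k^{\omega(n)}$ even for the oracle returning acceptance probabilities. Other work on learning quantum automata concerns different questions: Juba [9] studied learning quantum sources from samples, and Chu [8] developed an active learning procedure.

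It is well known that a quantum automaton can be linearized in dimension $O(n^2)$. This underlies equivalence testing [11, 13] and the quadratic cost of simulation by PFA [6]. Theorem 1 is a routine combination of this linearization with [7, 14, 17], included to show that the lower bounds are nearly tight.

For the lower bounds, we run two automata in superposition and hide the progress of the password in a phase. The phase becomes visible only when the two automata interfere, so $O(n)$ states act like a product of two $n$-state automata. The shortest word accepted by such a product can have quadratic length [1]. Over a fixed alphabet this is not enough, because two DFA are described by only $O(n\log n)$ bits. We therefore store the password on the edges of a dense graph and isolate one edge at a time. The graph is the one that Ruzsa and Szemerédi [15] built from the progression-free sets of Behrend [4].

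Section 2 fixes the model. Section 3 gives the learning algorithm. Section 4 treats bounded-error automata and shows the interference idea in its simplest form. Section 5 proves the superexponential bounds, and Section 6 lists what remains open.

## 2. Preliminaries on MM-1QFA and oracles

We write $\mathrm i=\sqrt{-1}$, and logarithms are to base 2. For a complex vector $v$, let $\mu(v)$ be the vector of the squared moduli of its entries. We call $v$ *flat* if all entries of $\mu(v)$ are equal. Inner products are conjugate-linear in the first argument.

### 2.1. Review of MM-1QFA

Let $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$, and let $\Gamma=\Sigma\cup\{\#\}$, where $\#$ is the end-marker. An MM-1QFA is a tuple
$$\mathcal M=(Q,\psi_0,\{U(\sigma)\}_{\sigma\in\Gamma},Q_a,Q_r,Q_g).$$
The $n$ basis states in $Q$ are partitioned into accepting, rejecting and non-halting states, with projectors $P_a,P_r,P_g$. The initial vector $\psi_0\in\mathbb C^Q$ has norm 1, and each $U(\sigma)$ is unitary. Put
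$$v(\varepsilon)=\psi_0,\qquad v(x\sigma)=U(\sigma)P_g\,v(x)\qquad(x\in\Gamma^*,\ \sigma\in\Gamma).$$
The acceptance probability $L_{\mathcal M}(u)$ of $u\in\Sigma^*$ is the sum of $\|P_av(x)\|^2$ over the nonempty prefixes $x$ of $u\#$.

To define $U(\sigma)$ it suffices to give an isometry from $\mathbb C^{Q_g}$ to $\mathbb C^Q$, since the choice of its unitary extension does not affect $v$. We may also add unused rejecting states to reach exactly $n$ states.

### 2.2. Oracles and learners

For $x\in\Gamma^*$, the two oracles answer
$$\mathbf{AD}(x)=v(x),\qquad \mathbf{SD}(x)=\mu(v(x)).$$
Thus **SD** reports on every state, halting or not. As in [14], the learner knows $\Sigma,Q,Q_a,Q_r,Q_g$.

**Definition 1.** A *learner with accuracy* $\eta\ge0$ is a randomized adaptive procedure that queries **SD** and outputs a function $h:\Sigma^*\to\mathbb R$. For every target $\mathcal M$, with probability at least $2/3$, it must satisfy $|h(u)-L_{\mathcal M}(u)|\le\eta$ for all $u$. It is *exact* if $\eta=0$. Its cost is the worst-case number of queries. Computation and query length are unrestricted.

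### 2.3. Families of locks

**Definition 2.** Let $W\subseteq\Sigma^*$ be a set of words of equal length, called *passwords*. Automata $\mathcal M_w$ ($w\in W$) with the same $Q,Q_a,Q_r,Q_g$ form a *family of locks with gap* $\Delta>0$ if:

- **(L1)** there is a function $F$ on $\Gamma^*$ such that $\mathbf{SD}_{\mathcal M_w}(x)=F(x)$ whenever $w$ is not a prefix of $x$;
- **(L2)** $L_{\mathcal M_w}(w)-L_{\mathcal M_{w'}}(w)\ge\Delta$ whenever $w'\ne w$.

The following adversary argument is standard.

**Proposition 1.** *On such a family, a learner with accuracy $\eta<\Delta/2$ needs at least $\frac23|W|-1$ queries.*

*Proof.* By (L2), any output is correct for at most one password. Suppose the learner makes at most $q$ queries. Fix its random choices and answer its first $q$ queries by $F$. At most $q$ passwords are prefixes of these queries. For every other password, (L1) shows that the real run coincides with this run. Hence the learner succeeds for at most $q+1$ passwords. Averaging over its random choices gives $q+1\ge\frac23|W|$. ∎

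**Remark 1.** The proof still works if one query returns **SD** on all prefixes of $x$. Our lower bounds therefore also hold for oracles returning the acceptance probability, or the joint distribution of the halting time and the halting state.

## 3. Learning MM-1QFA via SD oracle

The idea is to carry out the basis search of [14] on density matrices, which we observe through all sufficiently short suffixes.

On the real space of Hermitian $n\times n$ matrices, which has dimension $n^2$, define the linear maps
$$T_\sigma(R)=U(\sigma)P_gRP_gU(\sigma)^\dagger,\qquad E(R)=(\operatorname{diag}R,\ \operatorname{diag}T_\#(R)).$$
For $R(u)=v(u)v(u)^\dagger$ we have $R(u\sigma)=T_\sigma(R(u))$ and $E(R(u))=(\mathbf{SD}(u),\mathbf{SD}(u\#))$. Put $d=n^2-n$ and
$$\operatorname{row}(u)=\big(E(R(uy))\big)_{y\in\Sigma^*,\ |y|\le d}.$$

**Algorithm 1.**

1. Set $\mathcal B\leftarrow\emptyset$, and start a queue containing $\varepsilon$.
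2. While the queue is nonempty, remove a word $u$ and query $\operatorname{row}(u)$. If this row is outside the span of the rows of the words in $\mathcal B$, add $u$ to $\mathcal B$ and add all $u\sigma$ ($\sigma\in\Sigma$) to the queue.
3. For $u\in\mathcal B$ and $\sigma\in\Sigma$, solve $\operatorname{row}(u\sigma)=\sum_{u'\in\mathcal B}c_{u,\sigma,u'}\operatorname{row}(u')$.
4. Return these coefficients and the vectors $E(R(u))$ for $u\in\mathcal B$.

**Theorem 1.** *For $k\ge2$ and $n\ge10$, Algorithm 1 determines $L_{\mathcal M}$ exactly with at most $k^{n^2}$ queries.*

*Proof.* Let $K_0=\ker E$ and $K_{j+1}=K_0\cap\bigcap_{\sigma\in\Sigma}T_\sigma^{-1}(K_j)$. This decreasing chain is constant once two consecutive terms agree. Since $\dim K_0\le d$, we have $K_d=K_{d+1}$. So $K_d$ is invariant under $T_\sigma$ for every $\sigma\in\Sigma$.

The vector $\operatorname{row}(u)$ is the image of $R(u)$ under a linear map with kernel $K_d$. Step 3 therefore gives
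$$T_\sigma(R(u))\equiv\sum_{u'\in\mathcal B}c_{u,\sigma,u'}R(u')\pmod{K_d}.$$
Also $\varepsilon\in\mathcal B$. By induction on $|w|$, the coefficients express every $R(w)$, modulo $K_d$, in terms of the $R(u)$ with $u\in\mathcal B$. Since $E$ vanishes on $K_d$, the output determines $\mathbf{SD}(w)$ and $\mathbf{SD}(w\#)$ for all $w\in\Sigma^*$, and hence $L_{\mathcal M}$.

As $|\mathcal B|\le n^2$, at most $1+kn^2$ rows are queried. Each costs at most $4k^d$ queries, and $4(1+kn^2)\le k^n$ for $n\ge10$. ∎

If the output must be an MM-1QFA, take any automaton on the given states that agrees with all the answers. Algorithm 1 runs identically on it, so it is equivalent to the target.

## 4. A lower bound for learning bounded-error MM-1QFA

We keep the position of a lock in a Hadamard basis, where all positions have the same state distribution. A clock runs in superposition with the lock and interferes with it at one instant only.

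**Theorem 2.** *For $k\ge2$ and $n\ge16$ there is an integer $m>n/8-2$ and a family of locks $\{\mathcal M_w:w\in\Sigma^m\}$ with $n$ states and gap $1/2$. The automaton $\mathcal M_w$ accepts $w$ with probability $1$ and every other word with probability at most $1/2$. Hence learning these automata with accuracy below $1/4$ needs at least $\frac23k^m-1$ queries.*

*Proof.* Let $H$ be the largest power of two with $H\le n/4$, and let $m=H-2$.

Fix $w=w_1\cdots w_m$. For $\sigma\in\Sigma$ we define a permutation $\pi_\sigma$ of $\{0,\dots,m\}$. Each maximal run $w_{s+1}=\dots=w_t=\sigma$ contributes the cycle $s\to s+1\to\dots\to t\to s$. These cycles are disjoint, and all other points are fixed. Thus $\pi_\sigma(t)=t+1$ if $t<m$ and $w_{t+1}=\sigma$, and $\pi_\sigma(t)\le t$ otherwise. Let $t(u)$ be the point reached from $0$ on the word $u$. Among words of length at most $m$, only $w$ has $t(u)=m$.

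The non-halting states are $H$ register states and $c_0,\dots,c_m$. The halting states are $H$ output states and $r_0,\dots,r_m$. This makes $4H-2\le n$ states.

Let $h_0,\dots,h_{m+1}$ be the normalized columns of a real Hadamard matrix of order $H$, placed on the register states. Let $h'_0,\dots,h'_{m+1}$ be the same vectors placed on the output states. The accepting states are the $H/2$ output states on which $h'_m$ and $h'_{m+1}$ agree.

Set $\psi_0=(h_0+c_0)/\sqrt2$. A letter $\sigma\in\Sigma$ acts by
$$h_t\mapsto h_{\pi_\sigma(t)}\ \ (t\le m),\qquad h_{m+1}\mapsto h_{m+1},\qquad c_t\mapsto c_{t+1}\ \ (t<m),\qquad c_m\mapsto r_m.$$
The end-marker acts by $h_t\mapsto\mathrm ih'_t$ and $c_t\mapsto r_t$ for $t<m$, and by
$$h_m\mapsto h'_m,\qquad c_m\mapsto h'_{m+1},\qquad h_{m+1}\mapsto r_m.$$
Each of these maps takes an orthonormal basis of $\mathbb C^{Q_g}$ to an orthonormal set.

For $u\in\Sigma^*$, the register part of $v(u)$ is the flat vector $h_{t(u)}/\sqrt2$, and the rest of $v(u)$ depends only on $|u|$. So $\mathbf{SD}(u)$ does not depend on $w$. For $u\#$ there are three cases.

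- If $|u|\ne m$, the clock contributes nothing to the output states. Each of them has probability $1/(2H)$, and the acceptance probability is $1/4$. The probabilities of the $r_t$ depend only on $|u|$.
- If $|u|=m$ and $u\ne w$, then $v(u\#)=(\mathrm ih'_{t(u)}+h'_{m+1})/\sqrt2$. Each output state has probability $1/H$, and the acceptance probability is $1/2$.
- If $u=w$, then $v(u\#)=(h'_m+h'_{m+1})/\sqrt2$ is a unit vector supported on $Q_a$.

Finally, $v(x)=0$ if any symbol of $x$ follows a $\#$. So (L1) and (L2) hold, and Proposition 1 applies. ∎

**Example 1.** Let $H=4$, $k=2$ and $w=01$, so that $\pi_0=(0\ 1)$ and $\pi_1=(1\ 2)$. Take $h'_2=\frac12(1,1,-1,-1)$ and $h'_3=\frac12(1,-1,-1,1)$. On the output states, the queries $00\#$, $10\#$ and $11\#$ all return $(\frac14,\frac14,\frac14,\frac14)$, while $01\#$ returns $(\frac12,0,\frac12,0)$. In contrast, $\mathbf{AD}(0)$ shows $h_1$ in the register and reveals the first letter at once.

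## 5. Superexponential lower bounds for learning MM-1QFA

We first give a general way of combining two classical automata, a *signal* and a *reference*, into one MM-1QFA. The signal carries a flag that turns from good to bad at the first wrong letter. This change is irreversible, so unitarity forces some amplitude into rejecting states. The oracle sees those states too, and the construction must ensure that they reveal nothing.

### 5.1. Combining two automata

**Definition 3.** A *frame* consists of the following.

- A finite set $X$ of signal positions, partitioned into layers $X_0,\dots,X_{\nu-1}$, with a start $p_0\in X_0$ and one *test layer* $X_\tau$.
- Successor sets $N_\sigma(p)\subseteq X_{(j+1)\bmod\nu}$ for $p\in X_j$ and $\sigma\in\Sigma$. Outside the test layer, each $N_\sigma$ is a partial injection.
- A finite set $Y$ of reference positions, with a start $y_0$ and partial injections $\rho_\sigma:Y\to Y$.

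Extending $N$ and $\rho$ to words, we require:

- **(F)** $|N_u(p_0)|\le1$ whenever $|u|\equiv\tau\pmod\nu$.

There is at most one path labelled $u$ from $p_0$ to any given position. Indeed, the predecessor on such a path is determined by (F) in the test layer, and by injectivity in the other layers.

A *key* is a set $z$ of test transitions $(p,\sigma,p')$, where $p\in X_\tau$ and $p'\in N_\sigma(p)$. A path is *$z$-good* if all its test transitions belong to $z$. A word $u$ is *closed* if $p_0\in N_u(p_0)$ and $\rho_u(y_0)=y_0$. It *opens* $z$ if it is nonempty and closed, and its path from $p_0$ to $p_0$ is $z$-good. Let $t(u)$ be the number of integers $0\le j<|u|$ with $j\equiv\tau\pmod\nu$.

For $0<\theta\le\pi/2$, consider the flat unit vectors
$$b=\tfrac1{\sqrt2}(1,1),\qquad g=\tfrac1{\sqrt2}(e^{\mathrm i\theta},e^{-\mathrm i\theta}),\qquad r=\tfrac1{\sqrt2}(\mathrm i,-\mathrm i).$$
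They satisfy
$$\langle b,g\rangle=\cos\theta,\qquad\langle r,b\rangle=0,\qquad\langle r,g\rangle=\sin\theta.\tag{1}$$
The *flags* $b$ and $g$ form a basis of $\mathbb C^2$. So we can define a linear map on $\mathbb C^{X_\tau}\otimes\mathbb C^2$ by
$$B_{z,\sigma}(|p\rangle\otimes f)=\sum_{p'\in N_\sigma(p)}|p'\rangle\otimes f_{p'}\qquad(f\in\{b,g\}),$$
where $f_{p'}=g$ if $f=g$ and $(p,\sigma,p')\in z$, and $f_{p'}=b$ otherwise.

**Definition 4.** A *mask* with parameters $(\theta,\gamma,D)$, where $\gamma>0$, consists of linear maps $C_{z,\sigma}:\mathbb C^{X_\tau}\otimes\mathbb C^2\to\mathbb C^D$, one for each key $z$ and each $\sigma\in\Sigma$, such that:

- **(M1)** $\gamma^2B_{z,\sigma}^\dagger B_{z,\sigma}+C_{z,\sigma}^\dagger C_{z,\sigma}=I$;
- **(M2)** $\mu\big(C_{z,\sigma}(|p\rangle\otimes f)\big)$ depends neither on $z$ nor on $f\in\{b,g\}$.

**Proposition 2.** *Suppose a frame has a mask with parameters $(\theta,\gamma,D)$. Let $Z$ be a set of keys, and let $w_z$ ($z\in Z$) be distinct words of equal length with $t(w_z)=T$. Assume that $w_z$ opens $z$, and that every word opening $z$ has $w_z$ as a prefix. Then there is a family of locks with passwords $w_z$, with $4|X|+2|Y|+D+4$ states, and with gap $\frac12\gamma^T\sin\theta$.*

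*Proof.* We define $\mathcal M_z$ for every key $z$, including the empty key. Its states are:

- the non-halting states $(X\times\{1,2\})\sqcup Y$;
- a rejecting copy of these, written with a bar;
- $D$ rejecting mask states;
- four output states spanning $\mathbb C^2\oplus\mathbb C^2$, the first two accepting and the last two rejecting.

The initial vector is $(|p_0\rangle\otimes g+|y_0\rangle)/\sqrt2$.

A letter $\sigma\in\Sigma$ acts on the test layer by $\gamma B_{z,\sigma}\oplus C_{z,\sigma}$, with the second component in the mask states. In the other layers it maps $|p\rangle\otimes f$ to $|p'\rangle\otimes f$ if $N_\sigma(p)=\{p'\}$, and to $|\bar p\rangle\otimes f$ if $N_\sigma(p)=\emptyset$. It maps $|y\rangle$ to $|\rho_\sigma(y)\rangle$ if this is defined, and to $|\bar y\rangle$ otherwise. By (M1) and injectivity, this is an isometry on each layer and on $\mathbb C^Y$. These parts have mutually orthogonal images, so the whole map is an isometry.

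The end-marker acts by
$$|p_0\rangle\otimes f\mapsto\tfrac1{\sqrt2}(f\oplus f),\qquad|y_0\rangle\mapsto\tfrac1{\sqrt2}\big(r\oplus(-r)\big),$$
and sends all other non-halting states to their barred copies. This is also an isometry.

Induction on $|u|$ gives, for $u\in\Sigma^*$,
$$\sqrt2\,P_gv(u)=\gamma^{t(u)}\sum_{p\in N_u(p_0)}|p\rangle\otimes f_z(u,p)\ +\ |\rho_u(y_0)\rangle.\tag{2}$$
Here $f_z(u,p)$ is $g$ if the unique path to $p$ is $z$-good, and $b$ otherwise. The last term is zero when $\rho_u(y_0)$ is undefined.

We claim that $\mathcal M_z$ and $\mathcal M_\emptyset$ give the same answer to every query, except to queries $u\#$ with $u$ opening $z$.

*Queries in $\Sigma^*$.* Both flags are flat, so by (2) the probabilities of the non-halting states do not depend on $z$. The barred states receive copies of terms of (2) from the previous step, so the same holds for them. By (F), the mask states receive either nothing or a key-independent multiple of a single vector $C_{z,\sigma}(|p\rangle\otimes f)$. So (M2) applies.

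*Queries $u\#$.* The barred states are handled as before. The output states receive
$$\tfrac1{\sqrt2}\big((\alpha f+\beta r)\oplus(\alpha f-\beta r)\big).$$
Here $\alpha=\gamma^{t(u)}/\sqrt2$ and $f=f_z(u,p_0)$ if $p_0\in N_u(p_0)$, and $\alpha=0$ otherwise. Likewise $\beta=1/\sqrt2$ if $\rho_u(y_0)=y_0$, and $\beta=0$ otherwise.

If $u$ is not closed, then $\alpha\beta=0$, so this vector is flat and its norm does not depend on $z$. If $u$ is empty, then $f=g$ for every key. If $u$ is closed and nonempty, its path contains a test transition, so $f_\emptyset(u,p_0)=b$. In that case $f_z(u,p_0)=b$ too, unless $u$ opens $z$.

*Other queries.* If any symbol follows a $\#$, the answer is zero.

This proves the claim, and (L1) follows with $F=\mathbf{SD}_{\mathcal M_\emptyset}$. Acceptance occurs only at the end-marker, so
$$L_{\mathcal M_z}(u)=\tfrac12(\alpha^2+\beta^2)+\alpha\beta\operatorname{Re}\langle r,f\rangle.$$
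The word $w_z$ opens $z$ and no other key in $Z$, and for this word $\alpha\beta=\gamma^T/2$. Now (L2) follows from (1). ∎

### 5.2. Large alphabets

Over a large alphabet, two counters suffice to address a quadratic number of secret letters. We choose nearly parallel flags, so that merging them loses little probability.

**Theorem 3.** *Let $k\ge n\ge20$ and $m=\lfloor(n-4)/8\rfloor$. Learning $n$-state MM-1QFA via* **SD** *with accuracy $2/n$ needs at least $\frac12\lfloor k/m\rfloor^{m^2}$ queries. In particular, for fixed $\delta>0$ and $k\ge n^{1+\delta}$, the query complexity is $k^{\Theta(n^2)}$.*

*Proof.* Let $\kappa=\lfloor k/m\rfloor\ge8$. Identify $m\kappa$ of the letters with the pairs $(j,c)\in\mathbb Z_m\times\{1,\dots,\kappa\}$. The remaining letters have no transitions in the frame.

*The frame.* Take $\nu=1$, $X=Y=\mathbb Z_m$ and $p_0=y_0=0$. On the letter $(j,c)$, the signal moves from $p$ to $p+1$ if $j=m-1$, and stays at $p$ otherwise. The reference moves from $j$ to $j+1$ and is undefined elsewhere. Condition (F) is clear.

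For $\varphi:\mathbb Z_m^2\to\{1,\dots,\kappa\}$, let the key $z_\varphi$ consist of the transitions from $p$ on $(j,\varphi(p,j))$, for all $p$ and $j$. As long as the reference survives, the pair of positions $(p,j)$ runs through $\mathbb Z_m^2$ in lexicographic order, with period $T=m^2$. Let $w_\varphi$ list the letters $(j,\varphi(p,j))$ in this order. Then $w_\varphi$ opens $z_\varphi$ and is a prefix of every word that does. There are $\kappa^T$ such passwords.

*The mask.* Put $\lambda=1/(T+1)$, $\gamma=\sqrt{1-\lambda}$, $\cos\theta=1-2\lambda$ and $D=2m$. For a letter without transitions, take $C_{z,\sigma}=I$. For the other letters, define
$$C_{z,\sigma}(|p\rangle\otimes b)=\sqrt\lambda\,|p\rangle\otimes b,$$
$$C_{z,\sigma}(|p\rangle\otimes g)=\begin{cases}\sqrt\lambda\,|p\rangle\otimes g&\text{if the transition from $p$ on $\sigma$ is in $z$,}\\-\sqrt\lambda\,|p\rangle\otimes b&\text{otherwise.}\end{cases}$$
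Condition (M2) holds because the flags are flat.

For (M1), consider $\gamma B_{z,\sigma}\oplus C_{z,\sigma}$. Different positions have orthogonal images, since $N_\sigma$ is a permutation. For fixed $p$, the images of $|p\rangle\otimes b$ and $|p\rangle\otimes g$ are unit vectors. Their inner product is $\cos\theta$ in the first case, and $(1-\lambda)-\lambda=\cos\theta$ in the second. So the map is an isometry.

*The count.* Proposition 2 gives locks with $8m+4\le n$ states. Since $\sin\theta=2\sqrt{\lambda(1-\lambda)}$ and $(1-\lambda)^{1/\lambda}\ge1/4$, their gap is
$$\sqrt\lambda\,(1-\lambda)^{(T+1)/2}\ \ge\ \frac1{2\sqrt{m^2+1}}\ >\ \frac1{2m+1}\ \ge\ \frac4n.$$
Proposition 1 gives at least $\frac23\kappa^T-1\ge\frac12\kappa^T$ queries. If $k\ge n^{1+\delta}$, then $\kappa\ge k/n\ge k^{\delta/(1+\delta)}$, and Theorem 1 supplies the upper bound. ∎

### 5.3. Arbitrary alphabets

Over a small alphabet, the test step will branch along a dense graph. Unitarity then prescribes a key-dependent Gram matrix for the vectors sent to the mask states. The next proposition shows that this dependence can be placed entirely in the phases, using only linearly many states.

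**Proposition 3.** *For each $d\ge2$ there is $\delta_d>0$ with the following property. Every Hermitian $d\times d$ matrix with unit diagonal, and with off-diagonal entries of modulus less than $\delta_d$, is the Gram matrix of $d$ flat unit vectors in $\mathbb C^{2d}$.*

*Proof.* Let $D=2d$ and $\omega=e^{2\pi\mathrm i/D}$. For a real array $\phi=(\phi_{sq})$, with $1\le s\le d$ and $q\in\mathbb Z_D$, define the flat unit vectors
$$e_s=D^{-1/2}\big(\omega^{sq}e^{\mathrm i\phi_{sq}}\big)_{q\in\mathbb Z_D}.$$
The map $\Phi(\phi)=(\langle e_s,e_t\rangle)_{s<t}$ is smooth, and $\Phi(0)=0$. Its differential at $0$ sends $\phi$ to the array with entries
$$\mathrm i\big(\hat\phi_t(t-s)-\hat\phi_s(t-s)\big)\quad(s<t),\qquad\text{where }\ \hat\phi_t(j)=\frac1D\sum_q\omega^{jq}\phi_{tq}.\tag{3}$$

Let $c_1,\dots,c_{d-1}$ be arbitrary complex numbers. The real row
$$\phi_{tq}=\sum_{j=1}^{d-1}\big(c_j\omega^{-jq}+\overline{c_j}\,\omega^{jq}\big)$$
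has $\hat\phi_t(j)=c_j$ for $1\le j<d$, because no sum of two such indices is divisible by $D$. Choosing the rows in the order $t=1,\dots,d$, we can therefore give the entries (3) arbitrary values. So the differential is surjective. By the submersion theorem, the image of $\Phi$ contains a neighbourhood of $0$. ∎

We also use Behrend's theorem [4]. It gives an absolute constant $c$ such that, for every $K\ge2$, there is a set $S\subseteq\{0,\dots,K-1\}$ with $|S|\ge K\,2^{-c\sqrt{\log K}}$ and
$$a+a'=2a''\ \text{ with }a,a',a''\in S\quad\Longrightarrow\quad a=a'=a''.\tag{4}$$

**Theorem 4.** *There are absolute constants $C$ and $n_0$ such that, for all $k\ge2$ and $n\ge n_0$, exact learning of $n$-state MM-1QFA via* **SD** *needs at least*
$$k^{\,n^2/2^{C\sqrt{\log n}}}$$
*queries.*

*Proof.* Let $M=2^\ell$, with $\ell\ge2$ to be chosen. Take Behrend's set $S=\{a_0,\dots,a_{m-1}\}$ for $K=M/2$, with indices read modulo $m$. Sums of two elements of $S$ are less than $M$. Hence (4) also holds in $\mathbb Z_M$, and the elements $2a_i$ are distinct there. For $\xi\in\mathbb Z_M$, let $[\xi]\in\{0,1\}^\ell$ be its binary expansion, least significant bit first.

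*The frame.* There are $\nu=3\ell+2$ layers. A position of either automaton consists of a layer number and a register in $\mathbb Z_M$, and every transition advances the layer. The signal register $\xi$ starts at $a_0$ and the reference register $s$ starts at $0$, both in layer $0$.

A *round* consists of $\nu$ letters, divided into the five stages below. Within a stage, letters are numbered from $j=0$. Transitions not listed are undefined, and $s$ changes only in stage 5.

| Stage | Length | Signal | Reference |
|---|---|---|---|
| 1 | $\ell$ | on $e\in\{0,1\}$: $\xi\to\xi+e2^j$ | requires bit $j$ of $s$ |
| 2 (test) | $1$ | on any letter: $\xi\to\xi+a$ for all $a\in S$ | allows any letter |
| 3 | $\ell$ | requires bit $j$ of $\xi$, and keeps $\xi$ | allows any letter |
| 4 | $\ell$ | on $e\in\{0,1\}$: $\xi\to\xi+e2^j$ | requires bit $j$ of $-s$ |
| 5 | $1$ | on $e\in\{0,1\}$: $2a_i\to a_{i+e}$ | requires $e_s$, and $s\to s+1$ |

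Here $e_s=1$ if $s=M-1$, and $e_s=0$ otherwise.

Apart from the signal's test step, each letter acts by a partial injection. The signal has at most one position initially and after each stage 3, and it does not branch again before the next test. So (F) holds for every word.

*One round.* Suppose a round starts with registers $(a_i,s)$ and both automata survive it. The reference forces the letters of stages 1, 4 and 5. So the surviving signal path has the registers
$$a_i\ \to\ s+a_i\ \to\ s+a_i+a\ \to\ a_i+a$$
for some $a\in S$. Stage 5 requires $a_i+a=2a_{i'}$ for some $i'$. By (4), this forces $a=a_{i'}=a_i$. The round must therefore be
$$[s]\ \ \sigma\ \ [s+2a_i]\ \ [-s]\ \ e_s\qquad(\sigma\in\Sigma).\tag{5}$$
Conversely, both automata survive (5) for every $\sigma$. The signal uses the test transition $(s+a_i,\sigma,s+2a_i)$, and the round ends with registers $(a_{i+e_s},s+1)$.

*The passwords.* As long as both automata survive, the pair $(i,s)$ runs through $\mathbb Z_m\times\mathbb Z_M$ in lexicographic order. It returns to $(0,0)$ exactly at multiples of $T=mM$ rounds. The $T$ test edges $(s+a_i,\,s+2a_i)$ are distinct: the difference of the endpoints determines $a_i$, and then $s$ is determined.

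For an arbitrary function $\varphi:\mathbb Z_m\times\mathbb Z_M\to\Sigma$, let
$$z_\varphi=\{(s+a_i,\ \varphi(i,s),\ s+2a_i):i\in\mathbb Z_m,\ s\in\mathbb Z_M\}.$$
Since the edges are distinct, the test transition of (5) belongs to $z_\varphi$ if and only if $\sigma=\varphi(i,s)$. Let $w_\varphi$ be the concatenation of the $T$ rounds (5) with these letters. Then $w_\varphi$ opens $z_\varphi$ and is a prefix of every word that does. There are $k^T$ distinct passwords, all of length $\nu T$.

*The mask.* Take $\theta=\pi/2$, so that the flags are orthonormal. In the orthonormal bases $\{|p\rangle\otimes f\}$, each $B=B_{z,\sigma}$ is a $2M\times2M$ matrix of zeros and ones with exactly $m$ ones in each column. For $0<\gamma^2<1/m$, the matrix
$$G=\frac{I-\gamma^2B^\dagger B}{1-\gamma^2m}$$
has unit diagonal, and its off-diagonal entries have modulus at most $\gamma^2m/(1-\gamma^2m)$. Fix $\gamma>0$ making this bound less than $\delta_{2M}$. The choice does not depend on $z$ or $\sigma$.

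By Proposition 3, $G$ is the Gram matrix of $2M$ flat unit vectors in $\mathbb C^{4M}$. Let the columns of $C_{z,\sigma}$, in the basis $\{|p\rangle\otimes f\}$, be these vectors multiplied by $\sqrt{1-\gamma^2m}$. Then (M1) holds. Every entry has squared modulus $(1-\gamma^2m)/(4M)$, so (M2) holds as well.

*The count.* We have $|X|=|Y|=\nu M$ and $D=4M$. Proposition 2 gives $k^T$ locks with positive gap and $(18\ell+16)2^\ell+4$ states. Choose the largest $\ell$ for which this number is at most $n$. Then $M=\Omega(n/\log n)$, and
$$T=mM\ \ge\ \tfrac12M^2\,2^{-c\sqrt\ell}\ \ge\ n^2/2^{O(\sqrt{\log n})}.$$
By Proposition 1, an exact learner needs at least $\frac23k^T-1\ge k^{T-1}$ queries once $T\ge3$. This proves the theorem. ∎

**Remark 2.** Allowing queries in superposition, with answers in any fixed finite encoding, can at most halve the exponents of these lower bounds. By (L1), such a query can be simulated with two calls to an oracle that marks the password in $W$. Finding a unique marked element needs $\Omega(\sqrt{|W|})$ quantum queries [5].

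## 6. Concluding remarks

The **AD** oracle in Qiu's algorithm for MM-1QFA cannot be replaced by the state distribution, although that oracle suffices for PFA. Removing the phases raises the cost of exact learning from $O(kn)$ to $k^{n^{2-o(1)}}$ queries. The exhaustive search of Algorithm 1 is thus optimal up to a factor $n^{o(1)}$ in the exponent for every $k\ge2$, and up to a constant factor in the exponent when $k\ge n^{1+\delta}$.

Two questions remain open for fixed alphabets. The first is whether exact learning needs $k^{\Omega(n^2)}$ queries. Better progression-free sets cannot settle this, since by Roth's theorem their density tends to zero. The second concerns accuracy. The gap in Theorem 4 is exponentially small, so that theorem says nothing about accuracy $1/\mathrm{poly}(n)$. At that accuracy, Theorems 1 and 2 place the complexity between $k^{\Omega(n)}$ and $k^{n^2}$.

All our locks use intermediate measurements, and we make no claim about measure-once automata or about learners with equivalence queries.
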